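# Jump-diffusion consensus based optimization: a sharp growth threshold for mean-field explosion in dimensions $d\ge5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalise, Sharma and Tretyakov proved well-posedness and mean-field convergence of consensus based optimization with jumps when the objective $f$ grows quadratically. We determine how much growth is needed for global well-posedness. Let $\alpha$ be the inverse temperature. Under a polynomial local Lipschitz condition and corresponding moment assumptions, the bound $\alpha f(x)\ge d\log(1+|x|)-C$ ensures that the mean-field equation in $\mathbb R^d$ has a global solution, to which the particles converge in probability. For $d\ge5$ the coefficient $d$ cannot be lowered. For every smaller coefficient we give an explicit example in which the mean-field solution explodes in finite time. Its objective is globally Lipschitz with a single local minimum, and its initial datum is bounded. The jump sizes are bounded too, although their density is not. In this example the uniform moment bound for the particles and the uniform convergence of the Euler scheme both fail. Any positive jump intensity can produce the explosion, and it disappears when the jumps are removed.

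## 1 Introduction

Consensus based optimization (CBO) searches for a global minimizer of $f:\mathbb R^d\to\mathbb R$ with a system of interacting particles [PTTM17, CCTT18, CJLZ21]. Each particle drifts towards an average of the ensemble taken with weights $e^{-\alpha f}$. It is also perturbed by noise proportional to its displacement from that average. Many guarantees for the method are obtained for a McKean–Vlasov equation and then transferred to the particles.

Kalise, Sharma and Tretyakov [KST23] added compound Poisson jumps to the dynamics. They proved well-posedness of the mean-field equation, moment bounds uniform in the number $N$ of particles, convergence as $N\to\infty$, and convergence of the Euler scheme uniformly in $N$. All four results require quadratic upper and lower bounds on $f$ at infinity. Yet the clearest numerical gain from jumps in [KST23] is on the Rosenbrock function, which satisfies neither bound.

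One might expect the growth conditions to be removable. The finite particle system is globally well posed without them, and its weighted average always lies in the convex hull of the particles. We show that they can be weakened a great deal but not removed. Our contributions are as follows.

- **(i)** Suppose that the local Lipschitz constant of $f$ grows polynomially and that the data have the corresponding moments (Assumption 2.1). If
$$\alpha f(x)\ge d\log(1+|x|)-C,\tag{1.1}$$
then the mean-field equation is globally well posed (Theorem 3.4), and the particles converge to it in probability at rate $N^{-1/2}$ (Theorem 5.1). This covers the Rosenbrock function.

- **(ii)** The main result is that, for $d\ge5$, no coefficient smaller than $d$ suffices in (1.1) (Theorem 4.6). For arbitrary positive constant parameters we construct an objective, a jump law and an initial law for which the mean-field solution escapes to infinity in finite time. Both laws have compact support. The jump density has one integrable singularity, which the hypotheses of [KST23] permit. We do not claim explosion for Gaussian jumps.

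- **(iii)** In this example, from the explosion time onwards, the second moment of a particle tends to infinity with $N$. So does the mean-square error of the Euler scheme with any fixed step (Theorem 5.2).

For CBO with Wiener noise, Gerber, Hoffmann and Vaes [GHV23] proved well-posedness and the mean-field rate $N^{-1/2}$ when $f$ has upper and lower bounds of the same polynomial degree. Unequal degrees lie outside their main theorems and are discussed in their Section 5.2. Baldi [Bal25] gave another well-posedness proof for the same class. Hong, Liu and Stannat [HLS26] study maximal solutions and blow-up of McKean–Vlasov diffusions, with Wiener-driven CBO among their applications. CBO with stable jumps is analysed in [AAFH26], where existence of solutions is not addressed. We know of no earlier example in which jumps make the mean-field CBO equation explode.

Section 2 presents the model and the example. Section 3 proves well-posedness, and Section 4 proves explosion. Section 5 treats the particle system and its discretization.

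The letters $c,C$ denote positive constants whose values may change between occurrences. We write $\|\cdot\|_n$ for the norm of $L^n(\Omega)$, $\mathbf 1=(1,\dots,1)$, and $\ell(x)=\frac1d\sum_{l=1}^d x_l$.

## 2 CBO model and growth conditions

In Section 2.1 we recall the model and the assumptions under which it has been studied. In Section 2.2 we define the example and explain why it explodes.

### 2.1 Review of the jump-diffusion model

Let $\beta,\sigma>0$ and $\gamma\ge0$ be continuous functions on $[0,\infty)$. Let $W$ be a $d$-dimensional Wiener process. Let $J$ be an independent compound Poisson process of intensity $\lambda$, whose jump size $Z\in\mathbb R^d$ has i.i.d. centred components with a density. Put
$$d\Xi(t)=-\beta(t)\mathbf 1\,dt+\sqrt2\,\sigma(t)\,dW(t)+\gamma(t)\,dJ(t),\qquad w=e^{-\alpha f}.$$
With independent copies $\Xi^i$ of $\Xi$, the particle system of [KST23] is
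$$dX^i_N(t)=\operatorname{Diag}\big(X^i_N(t^-)-\bar X_N(t^-)\big)\,d\Xi^i(t),\qquad \bar X_N=\frac{\sum_jX^j_N\,w(X^j_N)}{\sum_jw(X^j_N)}.\tag{2.1}$$
The corresponding mean-field equation is
$$dX(t)=\operatorname{Diag}\big(X(t^-)-\bar X(t^-)\big)\,d\Xi(t),\qquad \bar X(t)=\frac{\mathbb E[X(t)w(X(t))]}{M(t)},\tag{2.2}$$
where $M(t)=\mathbb E\,w(X(t))$. The initial positions in (2.1) are i.i.d. copies of $X(0)$, and all initial data are independent of the noise.

**Assumption 2.1.** We have $\inf f>0$. For some $q\ge0$ and $K_f>0$,
$$|f(x)-f(y)|\le K_f(1+|x|+|y|)^q|x-y|,\qquad x,y\in\mathbb R^d.$$
Moreover, $\mathbb E|X(0)|^p+\mathbb E|Z|^p<\infty$ for $p=2q+2$.

Under this assumption, (2.1) has a unique global strong solution with finite second moments for each $N$ [KST23, Theorem 3.2 and its proof]. The four results mentioned in the introduction are Theorem 3.5, Lemma 3.3, Theorem 4.7 and Theorem 4.10 of [KST23]. They hold under Assumption 2.1 with $q=1$, together with
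$$f(x)-\inf f\le C(1+|x|^2),\qquad f(x)-\inf f\ge c|x|^2\ \text{ for large }|x|.\tag{2.3}$$

The purpose of (2.3) is to bound the weighted mean of an arbitrary law linearly in terms of its $L^2$ norm. We shall instead use information about the particular laws produced by (2.2).

### 2.2 The example

Let $d\ge5$, and let $\alpha,\beta,\sigma,\gamma,\lambda$ be arbitrary positive constants. Fix
$$0<\delta\le\frac1{40},\qquad a=d-\frac52\delta,\qquad \kappa=\frac{\delta}{10d}.\tag{2.4}$$

**Objective.** Let $\mathcal C$ be the set of $x\in[0,\infty)^d$ having four coordinates equal to a common value $y\le\ell(x)/4$. This closed cone is contained in finitely many subspaces of codimension three. Define
$$\alpha f(x)=1+a\log(1+|x|)+\frac{\operatorname{dist}(x,\mathcal C)}{(1+|x|)^{1-\delta}}.\tag{2.5}$$
Since $d\ge5$, we have
$$(y,y,y,y,x_5,\dots,x_d)\in\mathcal C\quad\text{whenever } y\ge0 \text{ and } x_5,\dots,x_d\ge16y.\tag{2.6}$$

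**Jumps.** A jump multiplies the $l$-th coordinate of $X-\bar X$ by $\Theta_l=1+\gamma Z_l$. We take the $\Theta_l$ to be independent copies of the following variable $\Theta$. With probability $1/2$, it is the 41st power of a uniform variable on $[-1,1]$. Otherwise it is uniform on $[-22,26]$.

Then $\mathbb E\Theta=1$, so $Z$ is centred and bounded. The density $\rho_\Theta$ exists, and
$$\sup_u|u|\rho_\Theta(u)\le1,\qquad \mathbb P(|\Theta|\le u)\ge\tfrac12u^{1/41}\ \ (0<u\le1),\qquad \mathbb P(\Theta\le-20)>0.\tag{2.7}$$

**Initial law.** Let $R$ be large and put $R'=R^{1+2\kappa}$. The coordinates of $X(0)$ are independent. Each is uniform on one of the intervals
$$[-R,R],\qquad[R',R'+1],\qquad[16R',16R'+1],\tag{2.8}$$
chosen with equal probabilities.

By Lemma 4.1 below, these data satisfy every hypothesis of the four results of [KST23] except the lower bound in (2.3).

#### 2.2.1 Discussion

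The following informal picture explains the exponents. It is not used in the proofs.

At distance $L$ from the origin, $f$ has a valley of width $L^{1-\delta}$ around $\mathcal C$. Suppose that most of the mass has diffused to a scale $S$ slightly smaller than $L$. Since $a+3\delta>d$, the function $w$ is integrable. The diffused mass therefore has total weight of order $S^{-d}$.

Suppose also that $\bar X=L\mathbf 1$. A jump can place four coordinates very close to $L$ and throw the others beyond $16L$. The particle then lands in the valley, ahead of the weighted mean. It stays there for a time of order $L^{-2\delta}$, so recent arrivals have total weight of roughly $L^{-a-2\delta}$.

Since $a+2\delta<d$, these arrivals outweigh the diffused mass, including the mass at the global minimizer. They keep the weighted mean above $S^{1+\kappa}$, and the noise then makes $S$ blow up.

## 3 Well-posedness results

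We first construct a maximal solution of (2.2). We then prove two small-ball estimates, which are used for both global existence and explosion. Assumption 2.1 is in force throughout this section.

### 3.1 The maximal solution

If $\mathbb E|\zeta|^2\le A$, Markov's inequality gives
$$\mathbb E\,w(\zeta)\ge c_A,\qquad \frac{|\mathbb E[\zeta w(\zeta)]|}{\mathbb E\,w(\zeta)}\le C_A.\tag{3.1}$$
Both $\phi(x)=w(x)$ and $\phi(x)=xw(x)$ satisfy $|\phi(x)-\phi(y)|\le C(1+|x|+|y|)^{p/2}|x-y|$. Hence, if $\mathbb E|\zeta|^p$ and $\mathbb E|\zeta'|^p$ are at most $A$, the Cauchy–Schwarz inequality yields
$$\left|\frac{\mathbb E[\zeta w(\zeta)]}{\mathbb E\,w(\zeta)}-\frac{\mathbb E[\zeta' w(\zeta')]}{\mathbb E\,w(\zeta')}\right|\le C_A\|\zeta-\zeta'\|_2.\tag{3.2}$$

For a predictable process $m$, let $X^m$ solve the linear equation $dX^m=\operatorname{Diag}(X^m(t^-)-m(t))\,d\Xi$ with initial value $X(0)$. The standard moment inequalities for stochastic integrals [App09, Section 4.4] and Grönwall's lemma give
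$$\begin{aligned}\mathbb E\sup_{s\le\tau}|X^m(s)|^n&\le C\Big(\mathbb E|X(0)|^n+\mathbb E\int_0^\tau|m|^n\,ds\Big),\\ \mathbb E\sup_{s\le\tau}|X^m(s)-X^{m'}(s)|^2&\le C\,\mathbb E\int_0^\tau|m-m'|^2\,ds\end{aligned}\tag{3.3}$$
for $2\le n\le p$ and stopping times $\tau\le T$.

By a solution of (2.2) we mean a strong solution for which $\bar X$ is locally bounded. The next lemma uses a fixed point for the weighted mean, as in [CCTT18, KST23], and a truncation (compare [Bal25]).

**Lemma 3.1.** *Equation (2.2) has a unique maximal solution, defined on an interval $[0,T^*)$ with $T^*\in(0,\infty]$. The function $\bar X$ is continuous, and $\mathbb E\sup_{t\le T}|X(t)|^p<\infty$ for $T<T^*$. If $T^*<\infty$, then*
$$V(t):=\Big(1+\int_0^t|\bar X(s)|^2ds\Big)^{1/2}\longrightarrow\infty\qquad\text{as }t\uparrow T^*.$$

*Proof.* For a continuous deterministic $m$, let $F(m)(t)$ be the weighted mean of $X^m(t)$. It is continuous in $t$ by (3.2). Let $\pi_A$ be the projection onto the closed ball of radius $A>|\bar X(0)|$. For $m,m'$ bounded by $A$, (3.2) and (3.3) give
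$$|F(m)(t)-F(m')(t)|^2\le C_{A,T}\int_0^t|m-m'|^2ds,\qquad t\le T.$$
Picard iteration produces a fixed point $m_A$ of $\pi_AF$. It defines a solution up to the first time $T_A$ at which $|m_A|=A$. The same inequality proves uniqueness. These solutions are therefore consistent, and we set $T^*=\lim_{A\to\infty}T_A$.

If $T^*<\infty$ and $V$ were bounded, (3.3) with $n=2$ and (3.1) would bound $\bar X$ on $[0,T^*)$. This contradicts $|\bar X(T_A)|=A$. ∎

### 3.2 Small-ball estimates

Between jumps, each coordinate of $X$ solves a scalar equation
$$dY(s)=(Y(s)-\mu(s))\big(-\beta(s)\,ds+\varsigma(s)\,dW(s)\big),\qquad Y(r)=y.\tag{3.4}$$
Here $\varsigma=\sqrt2\sigma$, the function $\mu$ is continuous and deterministic, and $W$ is now one-dimensional. We need estimates that are uniform in $\mu$.

Fix $0\le r<t\le T$. For $x\in\mathbb R$, put
$$\Delta=t-r,\qquad v(x)^2=\int_r^t\varsigma^2(\mu-x)^2ds,$$
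$$\Psi(s)=\exp\Big(-\int_r^s\varsigma\,dW+\int_r^s\big(\beta+\tfrac12\varsigma^2\big)ds'\Big).$$
Then $d\Psi=\Psi(-\varsigma\,dW+(\beta+\varsigma^2)ds)$. The product rule gives
$$\Psi(t)\,(Y(t)-x)=y-x+\Lambda(x),\qquad \Lambda(x):=\int_r^t(\mu-x)\,d\Psi.\tag{3.5}$$
The variables $\Psi(s)^{\pm1}$ have bounded moments of every order. By the Burkholder–Davis–Gundy and Hölder inequalities, for $n\ge2$ and $s\in[r,t]$,
$$\|\Psi(s)-1\|_n\le C_n\sqrt\Delta,\qquad\|\Lambda(x)\|_n\le C_nv(x),\qquad\|Y(t)-x\|_n\le C_n\big(|y-x|+v(x)\big).\tag{3.6}$$

**Lemma 3.2.** *There are constants $\Delta_0\in(0,1]$, $c$, $C$ and $C_n$, independent of $\mu,x,y,r,t$, such that the following hold when $\Delta\le\Delta_0$.*

*(i) If $|y-x|\le v(x)+\frac14$, then $\mathbb P(|Y(t)-x|\le1)\ge c/(1+v(x))$.*

*(ii) For all $x,y$ and $n\ge1$, $\mathbb P(|Y(t)-x|\le1)\le C/v(x)+C_n\Delta^n$.*

*Proof.* Write $v=v(x)$. If $v=0$, then (ii) is vacuous, and (i) follows from (3.5) because $\mathbb P(\Psi(t)\ge\frac12)\ge\frac12$ for small $\Delta$.

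Let $v>0$. We resample $W$ in one Cameron–Martin direction, as in the classical stratification method [DLS98]. Set
$$g=\frac{\varsigma(\mu-x)}{v},\qquad \xi=\int_r^tg\,dW,\qquad W^u=W+u\int_r^{\,\cdot}g\,ds.$$
Then $\int_r^tg^2ds=1$, so $\xi$ has the standard normal density $\varphi$.

Replacing $W$ by $W^u$ changes $\Psi$ into $\Psi^u=\Psi e^{-uG}$. The function $G(s)=\int_r^s\varsigma g\,ds'$ is deterministic and satisfies $|G|\le C\sqrt\Delta$. The same replacement changes $\Lambda(x)/v$ into $I(u)=-(\xi+u)+Q(u)$, where
$$Q(u)=-\int_r^t(\Psi^u-1)\,g\,(dW+ug\,ds)+\int_r^t\Psi^ug\,\frac{\beta+\varsigma^2}{\varsigma}\,ds.$$
Expanding $e^{-uG}$ in a power series provides a version of $Q$ that is smooth in $u$.

Let $U=\Delta^{-1/8}$. For $|u|\le U$ and $j=0,1,2$, we have $\|\partial_u^j(\Psi^u(s)-1)\|_n\le C_nU\sqrt\Delta$. Since $\int_r^t|g|\,ds\le\sqrt\Delta$, it follows that $\|Q^{(j)}(u)\|_n\le C_nU^2\sqrt\Delta$. Bounding each supremum by the value at $0$ plus the integral of the absolute derivative, we get
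$$\Big\|\sup_{|u|\le U}\big(|Q(u)|+|Q'(u)|+|\Psi^u(t)-1|\big)\Big\|_n\le C_nU^3\sqrt\Delta=C_n\Delta^{1/8}.$$
Let $\mathcal G$ be the event that this supremum is at most $\frac12$ and that $|\xi|\le U/2$. Then $\mathbb P(\mathcal G^c)\le C_n\Delta^n$ for every $n$. Choose $\Delta_0$ so that $U\ge6$ and $\mathbb P(\mathcal G)\ge\frac12$. On $\mathcal G$ we have $-\frac32\le I'\le-\frac12$ throughout $[-U,U]$.

For a measurable set $\mathcal A$ of paths, the Cameron–Martin formula gives
$$\mathbb E[\mathbb 1_{\mathcal A}(W^u)\varphi(\xi+u)]=\mathbb E[\mathbb 1_{\mathcal A}(W)\varphi(\xi-u)].$$
Integrating in $u$ and using (3.5), we obtain
$$\mathbb P(|Y(t)-x|\le1)=\mathbb E\int_{\mathbb R}\mathbb 1\big\{|y-x+vI(u)|\le\Psi^u(t)\big\}\,\varphi(\xi+u)\,du.\tag{3.7}$$

On $\mathcal G$, the values $u\in[-U,U]$ counted in (3.7) form a set of measure at most $6/v$. The range $|u|>U$ contributes at most $\int_{|z|>U/2}\varphi(z)\,dz$. Off $\mathcal G$, the inner integral is at most one. This proves (ii).

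For (i), choose $b\in[-1,1]$ with $|y-x+vb|\le\frac14$. On $\mathcal G$, the intermediate value theorem gives $u_0$ with $|\xi+u_0|\le2$ and $I(u_0)=b$. If $|u-u_0|\le\min(1,\frac1{6v})$, then $|u|\le U$ and
$$|y-x+vI(u)|\le\tfrac12\le\Psi^u(t),\qquad\varphi(\xi+u)\ge\varphi(3).$$
Substitution in (3.7) proves (i). ∎

### 3.3 Global well-posedness under logarithmic growth

Lower bounds on the mass of a fixed ball are central to the convergence analysis of [FKR24]. Here we need such a bound with a precise polynomial dependence on the weighted mean.

**Lemma 3.3.** *If $T^*<\infty$, then $M(t)\ge cV(t)^{-d}$ for all $t<T^*$.*

*Proof.* Take $T=T^*$ in Lemma 3.2 and put $r=\max(0,T^*-\Delta_0)$. On $[0,r]$ the claim follows from (3.1).

Choose $A$ with $\mathbb P(|X(r)|\le A)\ge\frac12$, and let $t\in(r,T^*)$. With probability at least $e^{-\lambda T^*}$, independently of $X(r)$, there is no jump in $(r,t]$. Given this event and $X(r)$, the coordinates are independent solutions of (3.4).

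Apply Lemma 3.2(i) with $x=y=X_l(r)$. When $|X(r)|\le A$, we have $v(x)\le CV(t)$. Therefore
$$\mathbb P\big(|X(t)|\le A+\sqrt d\big)\ge cV(t)^{-d}.$$
The function $w$ is bounded below on this ball. ∎

**Theorem 3.4.** *Let $d\ge1$. Under Assumption 2.1 and condition (1.1), $T^*=\infty$. Thus (2.2) has a unique global solution, and $\mathbb E\sup_{t\le T}|X(t)|^p<\infty$ for every $T$.*

*Proof.* Suppose that $T^*<\infty$. By (1.1), the function $|x|^dw(x)$ is bounded. Jensen's inequality and Lemma 3.3 give
$$|\bar X(t)|^d\le\frac{\mathbb E[|X(t)|^dw(X(t))]}{M(t)}\le CV(t)^d.$$
Hence $(V^2)'\le CV^2$. So $V$ is bounded on $[0,T^*)$, which contradicts Lemma 3.1. ∎

**Remark 3.1.** Consider the Rosenbrock function
$$f(x)=1+\frac1d\sum_{l<d}\big[100(x_{l+1}-x_l^2)^2+(x_l-1)^2\big].$$
We have $|x_l|\le C\sqrt{f(x)}$ for $l<d$, and consequently $|x_d|\le Cf(x)$. Thus $f(x)\ge c|x|$. Theorem 3.4 applies for every $\alpha>0$, with $q=3$ and $p=8$.

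The next observation is included to identify the jumps as the cause of the explosion in Section 4. The device of letting the exponent depend on the size of the solution goes back to Yudovich [Yud63].

**Lemma 3.5.** *If $\gamma\equiv0$ and $X(0)$ is bounded, then $T^*=\infty$, whether or not (1.1) holds.*

*Proof.* Suppose that $T^*<\infty$. For Wiener integrals, the upper Burkholder–Davis–Gundy constant in $L^n$ is $O(\sqrt n)$ [Dav76]. Hence, for $n\ge2$ and $r\le s<T^*$,
$$\|X(s)\|_n^2\le3\|X(r)\|_n^2+C_0n\int_r^s\big(\|X\|_n^2+|\bar X|^2\big)ds'.\tag{3.8}$$
Put $b=C_0T^*+1$ and $A=2e^{db}$. Fix $r<T^*$ with $C_0(1+A^2)(T^*-r)\le b/2$. Grönwall's lemma on $[0,r]$ gives $\|X(r)\|_n^2\le Ce^{bn}$, with $C$ independent of $n$.

For $t$ close to $T^*$, take $n=b^{-1}\log V(t)$. By Jensen's inequality and Lemma 3.3,
$$|\bar X(s)|\le M(s)^{-1/n}\|X(s)\|_n\le A\|X(s)\|_n,\qquad s\le t.$$
Now (3.8) yields $|\bar X(s)|^2\le Ce^{3bn/2}=CV(t)^{3/2}$ on $[r,t]$. Thus $V(t)^2\le C+CV(t)^{3/2}$, which contradicts Lemma 3.1. ∎

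## 4 Explosion results

Throughout this section the data are those of Section 2.2. Constants may depend on $d$, $\delta$ and the parameters, but not on $R$. All statements are made for sufficiently large $R$, and $o(\cdot)$ refers to $R\to\infty$.

In Section 4.1 we introduce a barrier for the weighted mean. In Sections 4.2 and 4.3 we estimate the weight on the two sides of the barrier and deduce that it cannot be reached.

### 4.1 A barrier for the weighted mean

**Lemma 4.1.** *The function (2.5) is globally Lipschitz and strictly increasing along every ray from the origin. Moreover, $\int w\,dx<\infty$, and*
$$w(x')\ge c\,w(x)\qquad\text{whenever }|x'-x|\le\tfrac12(1+|x|)^{1-\delta}.\tag{4.1}$$

*Proof.* The function $\operatorname{dist}(\cdot,\mathcal C)$ is positively homogeneous, which gives the monotonicity. It is also 1-Lipschitz and bounded by $|x|$. Hence $|\nabla(\alpha f)|\le(d+2)(1+|x|)^{\delta-1}$ almost everywhere. This gives the Lipschitz property and (4.1).

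Since $\mathcal C$ lies in finitely many subspaces of codimension three, the integral of $w$ over $\{2^k\le1+|x|<2^{k+1}\}$ is at most
$$C\,2^{-ka}\,2^{k(d-3)}\,2^{3k(1-\delta)}=C\,2^{-k\delta/2}.$$
This is summable in $k$. ∎

The objective, the initial law and the law of the noise are invariant under permutations of the coordinates. By uniqueness,
$$\bar X(t)=\mu(t)\mathbf 1,\qquad \mu(t)=\frac{\mathbb E[\ell(X(t))\,w(X(t))]}{M(t)}.$$

We first check that
$$\mu(0)\ge cR^{1+2\kappa}.\tag{4.2}$$
The event $\{X(0)\in[-R,R]^d\}$ contributes at most $CR^{-d}$ to $M(0)$, and at least $-CR^{1-d}$ to the numerator. Off this event, $w(X(0))\le(R')^{-a}$ and $\ell(X(0))\ge R'/d-R>0$.

With probability at least $3^{-d}$, the point $X(0)$ is within $\sqrt d$ of $(R',R',R',R',16R',\dots,16R')\in\mathcal C$. This contributes at least $c(R')^{1-a}$ to the numerator. Since $(1+2\kappa)a<d$, we have $R^{-d}=o((R')^{-a})$, and (4.2) follows.

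Define
$$S(t)^2=R^2+2\sigma^2\int_0^t\mu(s)^2ds.$$
Our aim is to prove that
$$\mu(t)>S(t)^{1+\kappa}\qquad\text{for all }t<T^*.\tag{4.3}$$
By (4.2), the inequality holds at $t=0$. While it holds, we have $\frac{d}{dt}S(t)^{-2\kappa}\le-2\kappa\sigma^2$, and therefore
$$t\le\frac{R^{-2\kappa}}{2\kappa\sigma^2}.\tag{4.4}$$

Suppose that (4.3) fails for the first time at $t_1<T^*$. Lemmas 4.2–4.5 are proved under this supposition. Write
$$S=S(t_1)\ge R,\qquad L=\mu(t_1)=S^{1+\kappa}.$$
By (4.4), $t_1\le\Delta_0$, where $\Delta_0$ is taken from Lemma 3.2 with $T=1$. Since $L$ is the weighted mean of $\ell(X(t_1))$, we have the balance
$$B:=\mathbb E\big[(L-\ell(X(t_1)))_+\,w(X(t_1))\big]=\mathbb E\big[(\ell(X(t_1))-L)_+\,w(X(t_1))\big].\tag{4.5}$$

Let $r_0$ be the first time at which $S(r_0)\ge0.9S$. The barrier inequality and the definition of $S(\cdot)$ give
$$\mu\ge0.8L\ \text{ on }[r_0,t_1],\qquad t_1-r_0\le CS^{-2\kappa}.\tag{4.6}$$

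### 4.2 The weight behind the barrier

Let $\mathcal T$ be the $\sigma$-field generated by the jump times. Since $\mu$ is deterministic, the coordinates of $X$ are independent given $\mathcal T$.

**Lemma 4.2.** *For every coordinate $l$ and every real $x$ with $|x|\le0.6L$,*
$$\mathbb P\big(|X_l(t_1)-x|\le1\,\big|\,\mathcal T\big)\le C/S.$$

*Proof.* We work conditionally on $\mathcal T$. By (4.6), $\mu/4\le\mu-x\le2\mu$ on $[r_0,t_1]$.

Suppose first that $r_0>0$ and that there is no jump in $(r_0,t_1]$. On this interval,
$$v(x)^2\ge\frac{S^2-S(r_0)^2}{16}=\frac{0.19}{16}S^2.$$
Condition on $X_l(r_0)$ and apply Lemma 3.2(ii). By (4.6), the probability is at most $C/S+C_nS^{-2\kappa n}$. Taking $n\ge1/\kappa$ gives the claim.

In the remaining cases, let $r$ be the last jump time in $(r_0,t_1]$, or let $r=r_0=0$ if there is none. We claim that the law of $X_l(r)$, restricted to $[-0.7L,0.7L]$, has a density bounded by $C/S$.

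If $r=0$, then $R\ge0.9S$ and $L<R'$, so this follows from (2.8). If $r$ is a jump time, then $X_l(r)=\mu(r)+\Theta_lD$, where $D=X_l(r^-)-\mu(r)$. When $D=0$, the point $X_l(r)$ lies outside the interval. Given $D\ne0$, (2.7) bounds the density at a point $z$ of the interval by
$$\frac1{|D|}\rho_\Theta\Big(\frac{z-\mu(r)}D\Big)\le\frac1{|z-\mu(r)|}\le\frac{10}L.$$
This proves the claim about the density.

Now use (3.5) on $[r,t_1]$, where $v(x)\le2S$. By (3.6) and (4.6), outside an event of probability $C_nS^{-\kappa n}$ we have $\Psi(t_1)\le2$ and $|\Lambda(x)|\le L/20$. In that case $|X_l(t_1)-x|\le1$ implies
$$X_l(r)\in[x-\Lambda(x)-2,\;x-\Lambda(x)+2]\subset[-0.7L,0.7L].$$
The variable $\Lambda(x)$ is independent of $X_l(r)$, so this has probability at most $C/S$. Taking $n\ge1/\kappa$ completes the proof. ∎

**Lemma 4.3.** *We have $B\le C_1LS^{-d}$.*

*Proof.* We use the first expression in (4.5) and distinguish three regions for $x=X(t_1)$.

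*Region 1: $\max_l|x_l|\le L/2$.* Cover this region by the cubes $k+[-1,1]^d$ with $k\in\mathbb Z^d$ and $\max_l|k_l|\le0.6L$. By Lemma 4.2 and conditional independence, each cube has probability at most $CS^{-d}$. Since $f$ is Lipschitz, the suprema of $w$ over these cubes sum to at most $C\int w\,dx$. Also $(L-\ell(x))_+\le2L$. The contribution is at most $CLS^{-d}$.

*Region 2: $\max_l|x_l|>L/2$ and $\operatorname{dist}(x,\mathcal C)>|x|^{1-\delta+\kappa}$.* Here the integrand is at most $3|x|\exp(-|x|^\kappa/2)\le CL^{1-d}$.

*Region 3: all other $x$ with $\ell(x)<L$.* Let $z\in\mathcal C$ be a nearest point to $x$, so that $|x-z|=o(|x|)$. Since $|z|\le d\,\ell(z)$, we have $|x|\le dL+(d+1)|x-z|$. It follows that $|x|\le2dL$ and
$$|x-z|\le H:=(2dL)^{1-\delta+\kappa}=o(L).$$

Four coordinates of $z$ share a value $y$ with $0\le y\le\ell(z)/4\le L/3$. The corresponding coordinates of $x$ therefore lie in a single interval $[(j-1)H,(j+2)H]$, for an integer $0\le j\le L/(3H)$. These intervals are contained in $[-0.6L,0.6L]$. By Lemma 4.2, Region 3 has probability at most $C(L/H)(H/S)^4$.

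The integrand on Region 3 is at most $CL^{1-a}$. Using $L/S\le L^\kappa$, we bound the contribution by
$$CL^{1-a-3\delta+7\kappa}=CL^{1-d-\delta/2+7\kappa}\le CL^{1-d}.$$
Since $L\ge S$, the three bounds give the result. ∎

### 4.3 The weight ahead of the barrier

We next show that $\mu$ stays of order $L$ for a definite time before $t_1$. This gives the jumps time to place mass in the valley. Put
$$\eta=S^{-21\delta/10}.$$

**Lemma 4.4.** *There is a constant $K$, independent of $R$, such that $t_1>\eta$ and $0.8L\le\mu\le KL$ on $[t_1-\eta,t_1]$.*

*Proof.* We begin with the bound
$$M(t)\ge c_2S^{-d},\qquad 0\le t\le t_1.\tag{4.7}$$
Condition on the absence of jumps in $[0,t]$. Apply Lemma 3.2(i) with $x=0$, noting that $v=v(0)\le S$, and integrate over the first component of (2.8). Each coordinate then lies in $[-1,1]$ at time $t$ with probability at least
$$\frac{\min(v+\frac14,R)}{3R}\cdot\frac c{1+v}\ge\frac{c}{S}.$$
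Conditional independence gives (4.7).

Let $K>2$, and suppose that $\mu\ge KL$ somewhere on $[(t_1-\eta)_+,t_1]$. Let $t_0$ be the last time before $t_1$ with $\mu(t_0)=KL$. Then $t_1-t_0\le\eta$, and $0<\mu\le KL$ on $[t_0,t_1]$. By (4.7),
$$\mathbb E\big[(\ell(X(t_0))-2L)_+\,w(X(t_0))\big]\ge(K-2)L\,M(t_0)\ge(K-2)c_2LS^{-d}.\tag{4.8}$$
The event $\{|X(t_0)|>S^{1+\delta}\}$ contributes at most $S^{(1+\delta)(1-a)}\le S^{1-d}\le LS^{-d}$ to the left side.

Consider a value $X(t_0)=x$ with $\ell(x)>2L$ and $|x|\le S^{1+\delta}$. In particular, $|x|\ge L$. If there is no jump in $(t_0,t_1]$, then (3.6) bounds the conditional $L^2$ norm of $X(t_1)-x$ by
$$CK|x|\sqrt\eta\le CK|x|^{1-\delta}S^{\delta^2-\delta/20}.$$
The exponent of $S$ is negative, and the probability of a jump is at most $\lambda\eta$. Hence, for $R$ large depending on $K$, with conditional probability at least $\frac12$,
$$|X(t_1)-x|\le\tfrac12|x|^{1-\delta}\le L.$$

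On this event, $\ell(X(t_1))-L\ge\ell(x)-2L$, and $w(X(t_1))\ge cw(x)$ by (4.1). Together with (4.8) and the second expression in (4.5), this gives
$$B\ge c_3\big((K-2)c_2-1\big)LS^{-d}.$$
The constants $C_1,c_2,c_3$ do not depend on $K$. Fix $K$ so large that this inequality contradicts Lemma 4.3. We conclude that $\mu<KL$ on $[(t_1-\eta)_+,t_1]$.

It follows that
$$S^2-S\big((t_1-\eta)_+\big)^2\le2\sigma^2K^2L^2\eta=o(S^2).$$
So $(t_1-\eta)_+\ge r_0$, and (4.6) gives the lower bound on $\mu$. Finally, if $t_1\le\eta$, then $R\ge0.9S$ and $\mu(0)\le KL\le2KR^{1+\kappa}$. This contradicts (4.2). ∎

From now on, constants may depend on $K$.

**Lemma 4.5.** *We have $B\ge cL^{1+\delta/5}S^{-d}$.*

*Proof.* We impose four conditions in turn. Each probability is conditional on the preceding conditions.

1. We have $X(0)\in[-R,R]^d$, and there is exactly one jump in $[0,t_1]$, at a time $r\ge t_1-\eta$. This has probability $3^{-d}\lambda\eta e^{-\lambda t_1}\ge c\eta$.

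2. We have $|X(r^-)|\le L/10$. By (3.6) with $x=0$, the conditional $L^2$ norm of $X(r^-)$ is at most $CS=o(L)$. The probability is therefore at least $\frac12$.

3. The jump satisfies $|\Theta_l|\le L^{-\delta}$ for $l\le4$, and $\Theta_l\le-20$ for $l\ge5$. By (2.7), this has probability at least $cL^{-4\delta/41}\ge cL^{-\delta/10}$.

4. We have $|X(t_1)-X(r)|\le L^{1-\delta}$. Since $\Theta$ is bounded, Lemma 4.4 gives $|X(r)|\le CL$. By (3.6), the displacement has conditional $L^2$ norm at most $CL\sqrt\eta=o(L^{1-\delta})$. The probability is at least $\frac12$.

Suppose that all four conditions hold. Then $|X_l(r^-)|\le\mu(r)/8$ for every $l$. Hence
$$|X_l(r)-\mu(r)|\le CL^{1-\delta}\quad(l\le4),\qquad X_l(r)\ge\big(1+20\cdot\tfrac78\big)\mu(r)\ge16\mu(r)\quad(l\ge5).$$
By (2.6), the point
$$z=\big(\mu(r),\mu(r),\mu(r),\mu(r),X_5(r),\dots,X_d(r)\big)$$
belongs to $\mathcal C$. It satisfies $\ell(z)\ge4\mu(r)\ge3.2L$, $|z|\le CL$ and $|X(t_1)-z|\le CL^{1-\delta}$. Consequently $\ell(X(t_1))\ge2L$ and $w(X(t_1))\ge cL^{-a}$.

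Since $\eta\ge L^{-21\delta/10}$, the second expression in (4.5) gives
$$B\ge c\,\eta\,L^{-\delta/10}L^{1-a}\ge cL^{1-d+3\delta/10}.$$
It remains to note that $L^{-d}=S^{-d}S^{-\delta/10}\ge S^{-d}L^{-\delta/10}$. ∎

We can now prove the main result.

**Theorem 4.6.** *Let $d\ge5$, let $\alpha,\beta,\sigma,\gamma,\lambda$ be positive constants, and take the data of Section 2.2. For all sufficiently large $R$, the maximal solution of (2.2) has lifetime*
$$T^*\le\frac{R^{-2\kappa}}{2\kappa\sigma^2}.$$
*As $t\uparrow T^*$, we have $|\bar X(t)|\to\infty$, and $|X(t)|\to\infty$ in probability.*

*Consequently, for $d\ge5$, the condition $\alpha f(x)\ge a_0\log(1+|x|)-C$ guarantees a global solution for all data satisfying Assumption 2.1 if and only if $a_0\ge d$.*

*Proof.* Since $L\ge R$, Lemmas 4.3 and 4.5 contradict each other for large $R$. Thus $t_1$ does not exist, and (4.3) holds. The bound on $T^*$ follows from (4.4).

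By Lemma 3.1, $S(t)\to\infty$, and so $\mu(t)\to\infty$. Since $|x|^aw(x)\le1$, Jensen's inequality gives $M(t)\le|\bar X(t)|^{-a}\to0$. For every $A>0$,
$$\mathbb P(|X(t)|\le A)\le\frac{M(t)}{\min_{|x|\le A}w(x)}\longrightarrow0.$$

In the last assertion, sufficiency is Theorem 3.4. If $a_0<d$, choose $\delta$ in (2.4) so that $a\ge a_0$. ∎

**Remark 4.1.** No relation between the parameters is required. The drift $\beta$ may be arbitrarily large and the intensity $\lambda$ arbitrarily small, provided $R$ is chosen accordingly. With the same objective and initial law but $\gamma=0$, the solution is global by Lemma 3.5.

## 5 Convergence results

Section 5.1 shows that the particles follow the mean-field solution for as long as it exists. Section 5.2 derives the consequences of the explosion for the particle system and the Euler scheme.

### 5.1 Convergence to the mean-field SDEs

Let $X^i$ be the copy of the maximal solution driven by $\Xi^i$, with $X^i(0)=X^i_N(0)$. The following localization argument is of the type used in [KST23, FKR24, GHV23]. We include it because we cannot use their uniform moment bounds.

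**Theorem 5.1.** *Under Assumption 2.1, for every $T<T^*$ and every $i$,*
$$\lim_{A\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\Big(\sup_{t\le T}|X_N^i(t)-X^i(t)|>\frac A{\sqrt N}\Big)=0.$$
*If (1.1) also holds, this is true for every $T>0$.*

*Proof.* Put $A_0=4\,\mathbb E\sup_{t\le T}|X(t)|^2+4$. For $D>0$, define
$$\tau_1=T\wedge\inf\Big\{t:\frac1N\sum_j|X_N^j(t)|^2\ge A_0\Big\},$$
$$\tau_2=\inf\Big\{t\le T:\frac1N\sum_j\big(|X_N^j(t)|^p+|X^j(t)|^p\big)\ge D\Big\},$$
and let $\tau=\tau_1\wedge\tau_2$.

Applied to the empirical measure, (3.1) bounds $\bar X_N$ before $\tau_1$. By (3.3), $\mathbb E\sup_{t\le\tau_1}|X^j_N(t)|^p\le C$. Hence $\mathbb P(\tau_2\le\tau_1)\le C/D$, with $C$ independent of $N$ and $D$.

For $t<\tau$, (3.1) and (3.2) give
$$|\bar X_N(t)-\bar X(t)|^2\le\frac{C_D}N\sum_j|X^j_N(t)-X^j(t)|^2+C_D\sum_{\phi}\Big|\frac1N\sum_j\phi(X^j(t))-\mathbb E\phi(X(t))\Big|^2,$$
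where $\phi$ ranges over $w(x)$ and $xw(x)$. By independence, the last sum has expectation at most $C/N$. Exchangeability, (3.3) and Grönwall's lemma yield
$$\mathbb E\sup_{t\le\tau}|X^i_N(t)-X^i(t)|^2\le C_D/N.\tag{5.1}$$

On the event $\{\tau=\tau_1<T\}$,
$$A_0\le\frac2N\sum_j\sup_{t\le\tau}|X^j_N(t)-X^j(t)|^2+\frac2N\sum_j\sup_{t\le T}|X^j(t)|^2.$$
The right side converges in probability to $2\,\mathbb E\sup_{t\le T}|X(t)|^2<A_0$. Thus $\limsup_N\mathbb P(\tau<T)\le C/D$.

By (5.1), the upper limit in the statement is at most $C/D+C_D/A^2$. Let $A\to\infty$ and then $D\to\infty$. ∎

### 5.2 Failure of the uniform estimates

For $h=T/n$ and $t_k=kh$, the Euler scheme for (2.1) with constant parameters is
$$Y^i_N(t_{k+1})=Y^i_N(t_k)+\operatorname{Diag}\big(Y^i_N(t_k)-\bar Y_N(t_k)\big)\big(\Xi^i(t_{k+1})-\Xi^i(t_k)\big).$$
Here $Y^i_N(0)=X^i_N(0)$, and $\bar Y_N$ is the weighted average of the $Y^j_N$.

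**Theorem 5.2.** *In the setting of Theorem 4.6, let $T\ge T^*$. Then, as $N\to\infty$:*

*(i) $\sup_{t\le T}|X^1_N(t)|\to\infty$ in probability;*

*(ii) $\mathbb E|X^1_N(T)|^2\to\infty$;*

*(iii) $\mathbb E|Y^1_N(T)-X^1_N(T)|^2\to\infty$ for every fixed step $h=T/n$.*

*Proof.* (i) Apply Theorem 5.1 at a time $t<T^*$, and then let $t\uparrow T^*$ using Theorem 4.6.

(ii) Let $\operatorname{Var}(t)=\mathbb E|X(t)-\mathbb EX(t)|^2$. Itô's formula gives
$$\operatorname{Var}'(t)=-2\beta\operatorname{Var}(t)+\big(2\sigma^2+\lambda\gamma^2\mathbb EZ_1^2\big)\,\mathbb E|X(t)-\bar X(t)|^2.$$
Integrating this equation and applying Itô's isometry to (2.2), we get
$$\operatorname{Var}(t)\ge c\int_0^t\mathbb E|X(s)-\bar X(s)|^2ds\ge c\,\mathbb E|X(t)-X(0)|^2.$$
By Theorem 4.6, $\operatorname{Var}(t)\to\infty$ as $t\uparrow T^*$.

For fixed $N$, the process $e^{\beta t}(X^1_N(t)-X^2_N(t))$ is a square-integrable martingale. Hence, for $t<T^*$,
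$$4\,\mathbb E|X^1_N(T)|^2\ge\mathbb E|X^1_N(T)-X^2_N(T)|^2\ge e^{-2\beta T}\,\mathbb E|X^1_N(t)-X^2_N(t)|^2.$$
By Theorem 5.1 and Fatou's lemma, the lower limit of the right side is at least $2e^{-2\beta T}\operatorname{Var}(t)$. Now let $t\uparrow T^*$.

(iii) By (ii), it suffices to bound $\mathbb E|Y^1_N(T)|^2$ uniformly in $N$. The variables
$$\Pi^i=\prod_{k<n}\big(1+|\Xi^i(t_{k+1})-\Xi^i(t_k)|\big)$$
are i.i.d. and have moments of all orders. Let $b_0$ be a deterministic bound for $|X(0)|$, and put $b_{k+1}=\max(b_k,|\bar Y_N(t_k)|)$.

In each of the first $k$ steps, the quantity $|Y_N^i|+b_k$ grows at most by the corresponding factor of $\Pi^i$. Therefore
$$|Y^i_N(t_k)|\le2b_k\Pi^i.\tag{5.2}$$
In particular, $b_{k+1}\le2b_k\max_j\Pi^j$, so $\mathbb E\,b_n^8\le CN$.

Choose $A$ with $\mathbb P(\Pi^1\le A)\ge\frac34$. By Hoeffding's inequality, with probability at least $1-e^{-N/8}$, at least half of the $\Pi^j$ are at most $A$. On this event, Jensen's inequality and (5.2) give
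$$|\bar Y_N(t_k)|^a\le\Big(\frac1N\sum_jw(Y^j_N(t_k))\Big)^{-1}\le\frac2{\min_{|x|\le2Ab_k}w(x)}.$$
By induction on $k$, the variable $b_n$ is bounded on this event by a constant independent of $N$. Thus
$$\mathbb E\,b_n^4\le C+(CN)^{1/2}e^{-N/16}\le C.$$
The required bound follows from (5.2) and the Cauchy–Schwarz inequality. ∎

## 6 Concluding remarks

For global well-posedness of the mean-field equation, the quadratic growth conditions of [KST23] can be replaced by the one-sided bound (1.1). In dimensions $d\ge5$, its coefficient is optimal over the jump laws admitted there. Below the threshold, explosion can occur even when the data are bounded, $e^{-\alpha f}$ is integrable, and $f$ has no local minimum other than the global one.

Three questions remain open here.

- The construction uses four nearly equal coordinates and at least one more, so it does not settle dimensions $d\le4$.
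- It uses the singularity of the jump density at the value that sends a coordinate to the weighted mean. We do not know whether Gaussian jumps can cause an explosion.
- Theorem 5.1 gives convergence in probability. We have not determined whether (1.1) also suffices for the mean-square convergence proved in [KST23].
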